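# Global Prescribed Performance Control of Generic Formations on $d$-Rooted Directed Graphs from Bearings and Distance Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mehdifar, Bechlioulis, Hendrickx, and Dimarogonas showed that bearings and ratios of distances suffice for formation control with prescribed performance, provided that the formation is planar and its sensing graph is acyclic and triangulated. We remove these three restrictions for generic shapes. The followers are single integrators in $\mathbb R^d$, $d\ge2$. They take noise-free measurements in arbitrarily rotating right-handed frames, and they share a clock but do not communicate. The leaders keep their own shape while translating, rotating, and scaling, with bounded velocities and scale. If every follower has $d$ disjoint paths to the leaders, we construct a switching controller that, from every initial position, keeps all position errors inside an arbitrary prescribed envelope after an arbitrary prescribed time. Its inputs are bounded, and it needs no bound on the disturbances or on the leaders' velocities. For $d=2,3$, the graph condition is necessary for any design based on $d$ nondegenerate local errors per follower. In the plane with at most two neighbors per follower, it is necessary for any controller with this sensing.

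## I. Introduction

Formation control schemes are usually classified by what the agents sense and what they regulate [1]. Position-, displacement-, and bearing-based schemes need a common frame or a common orientation, whereas coordinate-free schemes need neither. An especially economical sensor is a single camera. It gives the bearings of the neighbors in the agent's own frame and the ratios of their distances, but no length.

Global convergence is the main difficulty for coordinate-free schemes, particularly under directed sensing. Mehdifar, Bechlioulis, Hendrickx, and Dimarogonas [2] obtained almost global convergence in the plane from camera measurements by using bipolar coordinates. Their design also tolerates disturbances and leader maneuvers of unknown size. A three-dimensional version, without disturbances or performance bounds, was given in [3]. Both results concern acyclic triangulated graphs, on which the closed loop is a cascade.

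Cycles change the problem. For distance-based control, there is an obstruction to almost global stabilization with only four agents [4], and recent work on general directed graphs concerns local stability [5]. The planar schemes in [6], [7] converge almost globally or better, but they use mutual sensing, ranges, and communication.

The closest results for directed graphs with cycles use linear feedback of relative positions. Complex Laplacians handle 2-rooted graphs in the plane [8], [9]. In $\mathbb R^d$, affine formation control requires $(d+1)$-rooted graphs [10], and hence four neighbors per follower in space. The spatial extension of the complex Laplacian in [11] uses coordinate directions shared by all agents.

A second issue is performance under disturbances. Prescribed performance control (PPC) [12] and funnel control [13] keep errors within given bounds without knowing the size of the disturbances. Besides [2], they have been applied to formations with range measurements [14], [15]. We are not aware of such a guarantee for camera-only followers on general directed graphs with cycles, even in the plane.

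In this paper we give one. The contributions are as follows.

- On every $d$-rooted graph, in every dimension $d\ge2$, generic shapes can be acquired from all initial positions and then maneuvered with prescribed performance (Theorem 3). Only $d$ neighbors per follower are used. The bound applies to the position errors after any chosen time, and it may tend to zero at any rate. The controller uses memory and a common clock.
- We extend the complex Laplacian to $\mathbb R^d$ by projecting along complex null vectors. This gives an explicit sufficient condition on the shape, and it shows that the shapes satisfying the condition form a connected set. Connectedness is what makes the result global.
- For $d=2,3$, $d$-rootedness is necessary for describing a shape in general position by $d$ nondegenerate local errors per follower, as is done in [2], [3]. For generic planar shapes and at most two neighbors per follower, it is necessary whatever the controller (Theorem 4).
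- The follower law of [2] does not carry over to cycles. It violates its performance bounds for an open set of four-agent shapes (Proposition 1).

Several ingredients have classical origins. The intermediate configuration that we use is a rubber-band embedding [16], [17]. The initial control phase adapts prescribed-time gains [18]. Raising a gain whenever an error reaches a threshold goes back to Miller and Davison [19], and separating gains so that Schur complements govern the dynamics goes back to Fisher and Fuller [20]. We prove the versions needed here.

## II. Problem Formulation

Consider followers $\mathcal F=\{1,\dots,m\}$ and a set $\mathcal L$ of at least $d$ leaders in $\mathbb R^d$, $d\ge2$. The followers obey

$$\dot p_k=u_k+\delta_k(t),\qquad k\in\mathcal F,\tag{1}$$

where $\delta_k$ is measurable and bounded. The desired shape is a configuration $q=(q_i)_{i\in\mathcal F\cup\mathcal L}$. Throughout, a *similarity* is a composition of a translation, a rotation, and a positive scaling.

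**Assumption 1.** Any $d$ of the points $q_i$, $i\in\mathcal L$, are affinely independent. The leaders move according to

$$p_i(t)=c(t)+\lambda(t)Q(t)q_i,\qquad i\in\mathcal L,$$

where $Q(t)\in SO(d)$, $0<\lambda(t)\le\bar\lambda$, and $c$ and $\lambda Q$ are Lipschitz.

For two leaders in the plane, this allows any motion with bounded velocities and bounded, nonzero separation. Let $D$ bound $\|\delta_k\|$ and the Lipschitz constants of $c$ and $\lambda Q$. The followers know neither the leaders' motion nor the numbers $D$ and $\bar\lambda$.

The normalized positions $x_i=\lambda^{-1}Q^T(p_i-c)$ satisfy

$$\lambda\dot x_k=Q^T\Big(u_k+\delta_k-\dot c-\tfrac{d}{dt}(\lambda Q)\,x_k\Big),\qquad k\in\mathcal F.\tag{2}$$

They range over the space $X\cong\mathbb R^{dm}$ of configurations with $x_i=q_i$ for $i\in\mathcal L$. A statement holds for *generic* $q$ if it holds outside a proper algebraic subset of $X$.

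Sensing is described by a directed graph $\mathcal G$. An edge $(k,j)$ means that follower $k$ senses agent $j$, and $N_k$ is the set of these neighbors. Leaders have no outgoing edges. The *view* of follower $k$ is the tuple

$$\big(O_k(t)^T(p_j-p_k)\big)_{j\in N_k},$$

known only up to a common positive factor. Here $O_k(t)\in SO(d)$ is an unknown body frame with arbitrary Lipschitz time dependence. A *local controller* computes $O_k^Tu_k$ causally from the view and the time $t$. It may have memory, and its parameters may be computed offline from $\mathcal G$ and $q$.

The graph is *$d$-rooted* if every follower has $d$ directed paths to distinct leaders that share only their first vertex. By Menger's theorem, this fails exactly when some follower is separated from the leaders by a set of at most $d-1$ other agents.

As in [2], the objective has two parts.

**(O1) Formation errors.** Find smooth $\mathbb R^d$-valued functions $e_k$, defined near the similar copies of $q$, such that:

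- $e_k$ depends only on the positions of $k$ and its neighbors, and is invariant under similarities;
- $e_k(q)=0$, and the Jacobian of $e=(e_1,\dots,e_m)$ on $X$ is invertible at $q$.

**(O2) Prescribed performance.** Given $T>0$ and a continuous function $\rho:[T,\infty)\to(0,\infty)$, find local controllers with the following property. For all initial positions, bounded disturbances, body frames, and leader motions satisfying Assumption 1, closed-loop solutions exist, and every maximal solution is defined on $[0,\infty)$, has bounded inputs, and satisfies

$$\|e_k(p(t))\|<\rho(t),\qquad\|x_k(t)-q_k\|<\rho(t)\tag{3}$$

for all $t\ge T$ and $k\in\mathcal F$.

**Remark 1.** The second inequality in (3) bounds the true position error relative to the current scale. It therefore rules out convergence to a flipped or reflected shape. A positive $T$ is unavoidable because the initial errors are arbitrary.

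## III. Main Results

We first describe a connected set of configurations near which suitable formation errors exist. We then give one control law that brings the agents into this set and another that steers them within it. The section ends with the stability results and their converse.

### A. Characterization of Admissible Formations by Null Projections

The following pruning fact is classical; see [21].

**Lemma 1.** Every $d$-rooted graph has a $d$-rooted spanning subgraph in which each follower has exactly $d$ neighbors.

*Proof.* If $|N_k|>d$, fix $d$ paths from $k$ as in the definition, and delete an edge $(k,j)$ that they do not use. Suppose that a set $Z$ with $|Z|<d$ now separates a follower $l\notin Z$ from the leaders. Before the deletion, some path from $l$ to a leader avoided $Z$, and it must have used $(k,j)$. Hence $k\notin Z$, and $l$ still reaches $k$ while avoiding $Z$. One of the $d$ fixed paths also avoids $Z$, a contradiction. Repeat the deletion as long as possible. ∎

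Until Section III-E, we assume that $\mathcal G$ is $d$-rooted and has been pruned in this way.

A nonzero $n\in\mathbb C^d$ is *null* if $n^Tn=0$, where $T$ denotes transposition without conjugation. Suppose that, for every follower $k$, the differences of the points $x_j$, $j\in N_k$, together with $n$ span $\mathbb C^d$. Then there are unique complex weights such that

$$\sum_{j\in N_k}w_{kj}=1,\qquad x_k-\sum_{j\in N_k}w_{kj}x_j\in\mathbb Cn.\tag{4}$$

Put $w_{kj}=0$ for $j\notin N_k$, and define

$$L(x,n)=I-(w_{kj})_{k,j\in\mathcal F}.$$

We call $n$ *good for $x$* if the spanning condition holds and all principal minors of $L(x,n)$ are nonzero. A configuration $x\in X$ is *admissible* if some null vector is good for it.

For $d=2$, the null vectors are the multiples of $(1,\pm\mathrm i)$, and $L$ is the follower block of the complex Laplacian of [8] or its conjugate. On an acyclic graph, $L$ is triangular with unit diagonal after reordering. In that case every shape in which each follower has affinely independent neighbors is admissible.

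**Lemma 2.** There are $a\in X$ and weights $\omega_{kj}>0$, $j\in N_k$, such that, for every follower $k$,

$$\sum_{j\in N_k}\omega_{kj}=1,\qquad a_k=\sum_{j\in N_k}\omega_{kj}a_j,$$

and the points $a_j$, $j\in N_k$, are affinely independent. The matrix $W=(\omega_{kj})_{k,j\in\mathcal F}$, with zeros for nonedges, has spectral radius less than one.

**Lemma 3.** The admissible configurations form an open, path-connected subset of $X$. This subset contains $a$ and the complement of a proper algebraic subset of $X$.

*Proofs.* See Appendix A. ∎

### B. Formation Errors

Fix an admissible configuration $\xi$, and order each $N_k$. An ordered set of $d$ affinely independent points determines a frame. Its origin is the first point, its unit of length is the distance to the second, and its axes are obtained by Gram–Schmidt orthonormalization and positively oriented completion.

Let $g_k(p)$ be the similarity that takes the frame of $(\xi_j)_{j\in N_k}$ to that of $(p_j)_{j\in N_k}$, and let $\Theta_k(p)$ be its rotation part. Then $\Theta_k(\xi)=I$ and $\Theta_k(p)=Q\Theta_k(x)$. We use errors of the form

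$$e_k(p)=B_k\big(g_k(p)^{-1}p_j-\xi_j\big)_{j\in N_k\cup\{k\}},\tag{5}$$

where $B_k$ is a linear map into $\mathbb R^d$. They are invariant under similarities. Both $e_k(p)$ and $O_k^T\Theta_k(p)$ can be computed from the view.

Let $A$ be the Jacobian of $e$ on $X$ at $\xi$, partitioned into $d\times d$ blocks $A_{kj}$.

**Lemma 4.** The maps $B_k$ can be chosen so that the block principal submatrix $A_{SS}$ is invertible for every nonempty $S\subseteq\mathcal F$. If $d=2$ and no follower coincides with a neighbor in $\xi$, the bipolar errors of [2], with a local branch of the angle, also have this property.

*Proof.* See Appendix B. ∎

For small $\varepsilon>0$, the map $e$ is thus a diffeomorphism from a neighborhood $\Omega_\varepsilon$ of $\xi$ onto the product of balls $\{\max_k\|e_k\|<\varepsilon\}$. For $H\subseteq\mathcal F$ and $k\in\mathcal F\setminus H$, the Schur complement

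$$\Sigma_{k,H}=A_{kk}-A_{kH}A_{HH}^{-1}A_{Hk},\qquad\Sigma_{k,\emptyset}=A_{kk},$$

is invertible. It describes how the motion of follower $k$ affects its own error when the followers in $H$ hold their errors constant and all others hold their positions.

### C. Controller Design

*1) Gathering law.* With the weights of Lemma 2, put

$$h_k=p_k-\sum_{j\in N_k}\omega_{kj}p_j,\qquad s_k=\sum_{j\in N_k}\omega_{kj}\|p_j-p_k\|,\qquad\eta_k=\frac{\|h_k\|}{s_k}\le1.$$

Let $\nu=(I-W)^{-1}\mathbf 1$, so that $\nu_k\ge1$. For parameters $T_0,\theta>0$ and $0\le t<T_0$, set

$$u_k=-\frac{\nu_k}{T_0-t+\max\{\theta-\eta_k,0\}}\;\frac{h_k}{s_k}.\tag{6}$$

This is a local controller. If $s_k=0$, we put $\eta_k=0$ and allow any input of norm at most $\nu_k/(T_0-t)$.

The resulting differential inclusion is measurable in $t$ and upper semicontinuous in $p$, with compact convex values that are uniformly bounded on compact time intervals. Its solutions therefore exist and extend to $[0,T_0)$ [22]. Our results hold for all of them.

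*2) Tracking law.* The right control direction for follower $k$ depends on which other followers currently have larger gains, and $k$ cannot observe this. We resolve the difficulty with a fixed ordering of the gains.

For $H\subseteq\{1,\dots,j-1\}$, define a word $\mathcal W(j,H)$ whose letters are pairs. The words $\mathcal W(m+1,H)$ are empty, and for $j\le m$ we concatenate:

$$\mathcal W(j,H)=\mathcal W(j+1,H)\;\;\mathcal W(j+1,H\cup\{j\})\;\;(j,H).\tag{7}$$

Label the *levels* $1,2,3,\dots$ by repeating $\mathcal W(1,\emptyset)$, which has length $2^m-1$. For $m=2$ this word is $(2,\emptyset),(2,\{1\}),(1,\emptyset)$. A level labeled $(k,H)$ *belongs to* follower $k$.

Given references $e_k^*(t)$ and a common tolerance $\psi(t)>0$, let

$$y_k=(e_k-e_k^*)/\psi.$$

Follower $k$ stores a level $\ell_k$ that belongs to it and a set point $b_k\in\mathbb R^d$, initially zero. If $\ell_k$ is labeled $(k,H)$, it applies

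$$u_k=-\Lambda^{2\ell_k}\,\Theta_k(p)\,\Sigma_{k,H}^{-1}(y_k-b_k),\tag{8}$$

where $\Lambda>1$ is a design constant. Whenever

$$\|y_k-b_k\|=\Lambda^{-\ell_k},\tag{9}$$

it moves to the next level that belongs to it and resets $b_k$ to the current value of $y_k$. Levels and set points are taken to be right-continuous. This, too, is a local controller.

### D. Stability Analysis

Theorems 1 and 2 describe the two laws separately. Theorem 3 combines them.

**Theorem 1.** For every neighborhood $\Omega$ of $a$ in $X$, there is $\theta>0$ with the following property. For all $T_0>0$, initial positions, bounded disturbances, and leader motions satisfying Assumption 1, every solution of (1), (6) has bounded inputs on $[0,T_0)$ and satisfies $x(T_0)\in\Omega$.

*Proof.* See Appendix C. A weighted sum of the $\|h_k\|$ shows that the inputs are integrable. A maximum principle for the $\eta_k$ then shows that they are bounded. ∎

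**Theorem 2.** Let $\xi$ be admissible, with errors as in Lemma 4, and let Assumption 1 hold. There are $\varepsilon>0$, $\Lambda\ge4$, and $C_0$, depending only on $\xi$ and these errors, such that the following holds.

Suppose that, on a time interval starting at $t_0$, the functions $e_k^*$ and $\psi$ are $K$-Lipschitz, with $\|e_k^*\|\le\varepsilon$ and $0<\psi\le\varepsilon$. Suppose also that $x(t_0)\in\Omega_\varepsilon$ and $e_k^*(t_0)=e_k(x(t_0))$. Then, for any initial levels, the solution of (1), (8), (9) exists on the whole interval, stays in $\Omega_{2\varepsilon}$, and switches finitely many times. Moreover,

$$\|e_k-e_k^*\|<2\Lambda^{-\ell_k(t_0)}\psi\le\psi/2,\tag{10}$$

$$\|u_k\|\le C_0\Big(\max_j\Lambda^{\ell_j(t_0)}+D+\bar\lambda K\Big).\tag{11}$$

*Proof.* See Appendix D. The switching thresholds are summable, which gives (10). The ordering (7) then prevents the followers from passing a full period of sufficiently high levels. ∎

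We call the set $\Omega_\varepsilon$ in Theorem 2 the *cell* of $\xi$.

**Theorem 3 (main result).** Let $d\ge2$, let $\mathcal G$ be $d$-rooted, and let Assumption 1 hold. Then (O1) and (O2) are solvable for every admissible $q$, and in particular for generic $q$.

The controllers use $d$ neighbors per follower and switch finitely many times. For $t\ge T/2$, their inputs are at most $C_1(1+D+\bar\lambda)$, where $C_1$ depends on neither $\rho$ nor the initial positions.

*Proof.* Lemma 4 with $\xi=q$ gives (O1).

By Lemma 3, a path of admissible configurations joins $a$ to $q$. Covering this path gives a finite chain of cells $\Omega^0,\dots,\Omega^N$ in which consecutive cells intersect, $\Omega^0$ is the cell of $a$, and $\Omega^N$ is the cell of $q$. Denote the errors and radius of $\Omega^i$ by $e^i$ and $\varepsilon_i$. Choose $\zeta^i\in\Omega^i\cap\Omega^{i+1}$ for $i<N$, put $\zeta^N=q$, and fix times

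$$T/2=T_0<T_1<\dots<T_{N+1}=T.$$

On $[0,T_0)$, apply (6) with $\theta$ given by Theorem 1 for $\Omega^0$. Then $x(T_0)\in\Omega^0$.

Suppose that $x(T_i)\in\Omega^i$. At time $T_i$, start the tracking law of this cell, with each follower at its lowest level. Follower $k$ takes as its reference the linear interpolation on $[T_i,T_{i+1}]$ from its measured value $e_k^i(x(T_i))$ to the stored value $e_k^i(\zeta^i)$. By convexity, this reference has norm less than $\varepsilon_i$.

For $i<N$, take $\psi$ to be a small constant. Since $(e^i)^{-1}$ is continuous and $\Omega^{i+1}$ is open, this constant can be fixed in advance so that (10) implies $x(T_{i+1})\in\Omega^{i+1}$. By induction, $x(T_N)\in\Omega^N$.

For $i=N$, continue the law for all time, with zero references after $T$. Choose $\gamma\in(0,1]$ such that

$$\gamma\max_k\|x_k-q_k\|\le\max_k\|e_k^N(x)\|\qquad\text{on }\Omega^N,$$

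and set

$$\psi(t)=\min\Big\{\varepsilon_N,\ \gamma\inf_{s\ge T}\big(\rho(s)+|t-s|\big)\Big\}.$$

This function is positive and 1-Lipschitz, and $\psi(t)\le\gamma\rho(t)$ for $t\ge T$. Hence (10) gives (3).

There are finitely many stages, each with bounded inputs and finitely many switches. The Lipschitz constants used after $T_0$ have bounds independent of $\rho$ and of the initial positions. The last assertion therefore follows from (11). ∎

Near the desired shape, the tracking law also enforces individual bounds of the form used in [2], starting at $t=0$.

**Corollary 1.** Let $q$ be admissible and let Assumption 1 hold. Assign to every scalar component $e_\iota$ of $e$ the bounds

$$-\underline b_\iota\rho_\iota(t)<e_\iota<\bar b_\iota\rho_\iota(t),$$

where $\rho_\iota$ is positive, nonincreasing, and Lipschitz, $\rho_\iota(0)=1$, and $0<\underline b_\iota,\bar b_\iota\le\varepsilon/\sqrt d$. Then local controllers with bounded inputs maintain these bounds from every $x(0)$ in the cell of $q$ that satisfies them.

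*Proof.* Take $e_\iota^*(t)=e_\iota(x(0))\rho_\iota(t)$ and $\psi=\varepsilon\min_\iota\rho_\iota$. Each follower chooses its initial level so that $2\varepsilon\Lambda^{-\ell_k(0)}$ is less than the distance from its initial errors to their bounds. Now apply (10). ∎

**Remark 2.** Theorem 3 is an existence result, and it has costs that [2] does not have. The controllers have memory, share a clock, and are designed offline from the whole graph. Our estimate of $C_0$ contains the factor $\Lambda^{2^{m+1}}$. Collisions during acquisition do not affect the result, but they are not excluded. Finally, "global" refers to all positions at $t=0$ with the controller initialized as described.

### E. Necessity of the Graph Condition

**Theorem 4.** Suppose that $\mathcal G$ is not $d$-rooted.

(a) If $d\in\{2,3\}$ and any $d$ points of $q$ are affinely independent, then (O1) has no solution.

(b) If $d=2$, each follower has at most two neighbors, and $q$ is generic, then there is a constant $\rho>0$ such that, for every $T$, no local controllers achieve (O2). This remains true if only the position bound in (3) is required.

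*Proof.* See Appendix E. ∎

Consequently, **for generic shapes in the plane and in space, (O1) and (O2) are jointly solvable if and only if the sensing graph is $d$-rooted.** Outside case (b), we do not exclude designs that abandon (O1), and we claim no converse for $d\ge4$.

## IV. An Illustrative Example

This example shows why the follower law of [2] must be replaced. Identify the plane with $\mathbb C$, fix two leaders at $0$ and $3$, and let the disturbances vanish. Follower 1 senses the leader at $0$ and follower 2. Follower 2 senses the leader at $3$ and follower 1. This graph is 2-rooted.

Up to signs, the four bipolar errors are the real and imaginary parts of

$$E_1=\log\frac{-p_1}{p_2-p_1}-\log\frac{-q_1}{q_2-q_1},\qquad E_2=\log\frac{3-p_2}{p_1-p_2}-\log\frac{3-q_2}{q_1-q_2}.$$

With $v_k=(\partial E_k/\partial p_k)u_k$, differentiation gives

$$\dot E_1=v_1+\alpha v_2,\qquad\dot E_2=v_2+\beta v_1,\qquad\alpha=\frac{3-p_2}{3-p_1},\quad\beta=\frac{p_1}{p_2}.$$

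Call a law a *descent law* if

$$\operatorname{Re}v_k\operatorname{Re}E_k\le0,\qquad\operatorname{Im}v_k\operatorname{Im}E_k\le0,\qquad k=1,2.$$

This says that a follower's own motion never increases the magnitude of either of its errors. The follower law of [2] has this property for every choice of its parameters.

**Proposition 1.** Let $(q_1,q_2)$ be sufficiently close to $(2,1)$, and let $b>0$ be sufficiently small. Require all four errors to have magnitude less than $b\rho(t)$, where $\rho$ is nonincreasing, $\rho(0)=1$, and $\inf\rho<0.9$. Then some initial configuration in the cell of $q$ satisfies the bounds, but no descent law maintains them from it.

*Proof.* At $(2,1)$ we have $\alpha=\beta=2$ and $1-\alpha\beta\ne0$, so nearby shapes are admissible. For small $b$, a solution that starts in the cell and respects the bounds satisfies $|\alpha-2|,|\beta-2|\le1/2$.

Start from $E_1=-E_2=0.9b(1+\mathrm i)$, and put $\varphi(z)=\operatorname{Re}z+\operatorname{Im}z$. While the four errors keep their signs, $\varphi(v_1)\le-|v_1|$ and $\varphi(v_2)\ge|v_2|$. Therefore

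$$\frac{d}{dt}\varphi(E_1-E_2)=\varphi\big((\alpha-1)v_2\big)-\varphi\big((\beta-1)v_1\big)\ge\Big(1-\frac{1}{\sqrt2}\Big)(|v_1|+|v_2|)\ge0.$$

The four magnitudes thus sum to at least $3.6b$. Each is less than $b$, so each exceeds $0.6b$ and the signs persist. This contradicts the bounds once $\rho(t)\le0.9$. ∎

For positive Lipschitz $\rho$, Corollary 1 maintains the same bounds from the same initial configuration, even under disturbances. At the levels labeled $(2,\{1\})$, follower 2 approximately reverses its control direction and relies on the response of follower 1.

## V. Conclusions

Bearings and distance ratios suffice for global prescribed performance control of generic formations on all $d$-rooted directed graphs, in every dimension, when the followers have memory and a common clock. In the plane and in space, this graph condition is exact for designs with $d$ nondegenerate local errors per follower. The geometric reason is that null projections produce a connected set of shapes near which decentralized tracking is possible. We leave open whether the clock or the memory can be removed and whether the gains can grow moderately with the number of agents. Measurement noise and collision avoidance during acquisition also remain to be treated.

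## Appendix A. Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* Consider nonnegative weights on the edges, with sum one at each follower, such that every follower reaches a leader along edges of positive weight. Then $W$ is the transient block of an absorbing Markov chain, so its spectral radius is less than one. The equations $a_k=\sum_j\omega_{kj}a_j$ have a unique solution in $X$, which is a rational function of the weights.

Fix $k$. Since the graph is $d$-rooted and $|N_k|=d$, there are $d$ disjoint paths, possibly of length zero, from the members of $N_k$ to distinct leaders. Let each follower on these paths put weight one on its successor, and let all other followers use uniform weights. Every follower still reaches a leader: it can follow a path in $\mathcal G$ until it meets a leader or one of the chosen paths.

For these weights, the neighbors of $k$ occupy the positions of $d$ distinct leaders, which are affinely independent. The Gram determinant of their differences is therefore a rational function of the weights that is not identically zero. Generic positive weights make all $m$ of these determinants nonzero. ∎

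*Proof of Lemma 3.* The definition of a good vector makes sense for complex configurations. Goodness of $n$ is unchanged if each point is shifted by its own complex multiple of $n$.

For fixed $n$, goodness is equivalent to $P_n(x)\ne0$ for a polynomial $P_n$. Indeed, apply Cramer's rule in (4), clear denominators in the principal minors, and multiply these minors by one another and by the $m$ spanning determinants. In particular, the admissible set is open.

Choose an orthonormal basis $f_1,\dots,f_d$ such that $f_d$ is parallel to none of the hyperplanes spanned by $(a_j)_{j\in N_k}$. For $1\le s\le d-1$, the vector $n_s=f_s+\mathrm if_d$ is null and satisfies the spanning condition at $a$. Moreover, $L(a,n_s)=I-W$. Every principal submatrix of $W$ has spectral radius less than one, so $P_{n_s}(a)\ne0$. Hence $a$ is admissible, as is every point outside the proper algebraic set $\{P_{n_1}=0\}$.

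To prove connectedness, take $x,x'\in X$. Put $x^0=x$. For $1\le s\le d-1$, let $x^s$ take its coordinates $1,\dots,s$ and $d$ from $x'$ and its other coordinates from $x$. Thus $x^{d-1}=x'$. Each map $(x,x')\mapsto x^s$ is an affine surjection onto $X$. Consequently, a dense set of pairs satisfies

$$P_{n_s}(x^{s-1})\,P_{n_s}(x^s)\ne0,\qquad s=1,\dots,d-1.$$

Fix such a pair and an index $s$. Every displacement $x_k^s-x_k^{s-1}$ lies in the plane spanned by $f_s$ and $f_d$. Let $J$ be the quarter turn of this plane with $Jf_s=f_d$ and $Jf_d=-f_s$. For $\tau\in\mathbb C$, define a real configuration in $X$ by

$$x_k(\tau)=x_k^{s-1}+\big((\operatorname{Re}\tau)I+(\operatorname{Im}\tau)J\big)(x_k^s-x_k^{s-1}).$$

Modulo $\mathbb Cn_s$, the map $J$ agrees with multiplication by $\mathrm i$. Hence $n_s$ is good for $x(\tau)$ exactly when

$$P_{n_s}\big(x^{s-1}+\tau(x^s-x^{s-1})\big)\ne0.$$

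This polynomial in $\tau$ is nonzero at $0$ and $1$. A path in $\mathbb C$ from $0$ to $1$ that avoids its finitely many roots gives an admissible path from $x^{s-1}$ to $x^s$.

Thus a dense set of pairs can be joined by admissible paths. Since the admissible set is open, any two of its points can be joined. ∎

## Appendix B. Proof of Lemma 4

An *infinitesimal similarity* at $\xi$ is a velocity assignment

$$v_j=(\sigma I+Z)\xi_j+v_0,\qquad\sigma\in\mathbb R,\quad Z^T=-Z,\quad v_0\in\mathbb R^d.$$

Let $\mathcal B_k$ be the real vector space of linear maps from $(\mathbb R^d)^{N_k\cup\{k\}}$ to $\mathbb R^d$ that vanish on all such assignments.

The derivative of $p\mapsto(g_k(p)^{-1}p_j)_j$ at $\xi$ sends $v$ to $v$ minus an infinitesimal similarity. Therefore, if $B_k\in\mathcal B_k$, the derivative of (5) is $B_k$. It suffices to show that

$$\prod_{\emptyset\ne S\subseteq\mathcal F}\det A_{SS}\tag{12}$$

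is a nonzero polynomial on $\prod_k\mathcal B_k$. A polynomial that vanishes on a real vector space also vanishes on its complexification, so we may test (12) with complex maps.

Let $n$ be good for $\xi$. Since $\xi$ is real, $\bar n$ is good. By continuity, so are $Rn$ and $R\bar n$ for all rotations $R$ near $I$. The span of these vectors contains all the vectors $R\operatorname{Re}n$. The latter span $\mathbb R^d$, because a null vector has nonzero real part. Hence there is a basis $n^1,\dots,n^d$ of $\mathbb C^d$ consisting of good null vectors.

For a good vector $n$, with weights $w_{kj}$ from (4), define

$$\phi_{k,n}(v)=n^T\Big(v_k-\sum_{j\in N_k}w_{kj}v_j\Big).$$

By (4), its value on an infinitesimal similarity is a multiple of

$$n^T(\sigma I+Z)n=0.$$

Thus $(\phi_{k,n^1},\dots,\phi_{k,n^d})$ belongs to the complexification of $\mathcal B_k$.

Use these maps, and use the numbers $(n^s)^Tv_k$ as coordinates on $\mathbb C^d$. After reordering, $A_{SS}$ becomes the direct sum of the matrices $L(\xi,n^s)_{SS}$, $s=1,\dots,d$. All of them are invertible, so (12) is nonzero.

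For $d=2$ and $N_k=\{i,j\}$, the bipolar variables are, up to sign, the real and imaginary parts of $\log\big((p_i-p_k)/(p_j-p_k)\big)$. The differential of this function at $\xi$ is a nonzero complex-linear functional that annihilates $(1,1,1)$ and $(\xi_k,\xi_i,\xi_j)$. It is therefore a nonzero multiple of the corresponding row of the complex Laplacian. Each real determinant $\det A_{SS}$ is then a nonzero multiple of $|\det L_{SS}|^2$. ∎

## Appendix C. Proof of Theorem 1

Let $D_1$ bound the disturbances and the leaders' speeds. Put $\bar\nu=\max_k\nu_k$ and $Y=\max_k\eta_k$.

*Phase I: choice of $\theta$.* The numbers $\eta_k$ are invariant under similarities. On $X$ we have

$$h(x)=\big((I-W)\otimes I_d\big)(x-a),\qquad s_k(x)\le C(1+\|x-a\|).$$

Hence $Y\le\theta$ implies $\|x-a\|\le C'\theta(1+\|x-a\|)$, and thus $\|x-a\|\le2C'\theta$ for small $\theta$. Here $C$ and $C'$ depend only on $a$ and the weights.

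Choose $\theta\le1/(4\bar\nu)$ so small that this closed ball lies in $\Omega$ and all $s_k$ are positive on it. In particular, $Y$ is locally Lipschitz near every point at which $Y\le\theta$.

*Phase II: integrability of the inputs.* For almost every $t$,

$$\frac{d}{dt}\|h_k\|\le-\|u_k\|+\sum_{j\in\mathcal F}\omega_{kj}\|u_j\|+2D_1.\tag{13}$$

If $h_k\ne0$, this holds because $u_k$ points opposite to $h_k$. At almost every time at which $h_k=0$, both $\dot h_k$ and $\frac{d}{dt}\|h_k\|$ vanish. The equation $\dot h_k=0$ then shows that the right side of (13) is nonnegative.

Let $\mu=(I-W^T)^{-1}\mathbf 1$, which has positive entries. By (13),

$$\frac{d}{dt}\sum_k\mu_k\|h_k\|\le-\sum_k\|u_k\|+2D_1\sum_k\mu_k.$$

The inputs are therefore integrable on $[0,T_0)$. Whenever $Y\ge\theta$, some input has norm at least $\theta/(T_0-t)$, which is not integrable near $T_0$. Hence there are times $t_1$ arbitrarily close to $T_0$ with $Y(t_1)<\theta$.

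*Phase III: boundedness of the inputs.* The function

$$G(t,\eta)=\frac{\eta}{T_0-t+\max\{\theta-\eta,0\}}$$

is nondecreasing in both arguments. Choose $t_1$ as above with $G(t_1,\theta)>8D_1$. Then choose $\theta'\in(Y(t_1),\theta)$ with $G(t_1,\theta')>8D_1$.

Consider $t\ge t_1$ with $\theta'<Y(t)<\theta$. Let $k$ attain the maximum, and write $G=G(t,Y(t))$. Then $\|u_k\|=\nu_kG$ and $\|u_j\|\le\nu_jG$ for all $j$. Since $(I-W)\nu=\mathbf 1$, inequality (13) and the definition of $s_k$ give, almost everywhere,

$$\frac{d}{dt}\|h_k\|\le-G+2D_1,\qquad|\dot s_k|\le2\bar\nu G+2D_1.$$

It follows that

$$s_k\dot\eta_k\le-G+2D_1+\theta(2\bar\nu G+2D_1)\le-G/2+4D_1<0.$$

Thus $Y$ decreases whenever it lies in $(\theta',\theta)$, and so $Y\le\theta'$ on $[t_1,T_0)$.

The inputs are at most $\bar\nu/(T_0-t_1)$ before $t_1$, and at most $\bar\nu/(\theta-\theta')$ afterwards. The solution therefore extends continuously to $T_0$, and Phase I gives $x(T_0)\in\Omega$. ∎

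## Appendix D. Proof of Theorem 2

*Choice of $\varepsilon$.* Let $k\notin H$. Since $A_{HH}$ is invertible, $(e_H,x_{\mathcal F\setminus H})$ are coordinates near $\xi$. In these coordinates,

$$e_k=\Phi_{k,H}(e_H,x_{\mathcal F\setminus H}),$$

where $\Phi_{k,H}$ is smooth and $\partial\Phi_{k,H}/\partial x_k=\Sigma_{k,H}$ at the base point.

Restrict $\Phi_{k,H}$ to a small product of balls on which its derivative is bounded. By choosing this product and then $\varepsilon$ small enough, we can arrange the following for all pairs $(k,H)$:

- the product contains every $(\hat e_H,x_{\mathcal F\setminus H})$ with $\|\hat e_j\|\le2\varepsilon$ for $j\in H$ and $x\in\Omega_{2\varepsilon}$;
- at all such points,

$$\Big\|\frac{\partial\Phi_{k,H}}{\partial x_k}\,\Theta_k(x)\,\Sigma_{k,H}^{-1}-I\Big\|\le\frac1{16}.\tag{14}$$

Below, $C$ is a sufficiently large constant that depends only on these choices. In particular, it is independent of $\Lambda$, $D$, $K$, $\bar\lambda$, and the levels. We take $\Lambda\ge\max\{4,16C\}$.

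*Phase I: the error bound.* Between switches, the closed loop is a Carathéodory equation that is locally Lipschitz in $x$. Consider its maximal solution in $\Omega_{2\varepsilon}$, stopped at any accumulation of switches.

At level $\ell$, the value $y_k$ stays within $\Lambda^{-\ell}$ of its set point, and the set point moves by $\Lambda^{-\ell}$ at the next switch. Since

$$\sum_{\ell'\ge\ell}\Lambda^{-\ell'}\le\tfrac43\Lambda^{-\ell},$$

we obtain (10). The same summation gives

$$\|y_j(t)-y_j(\tau)\|\le3\Lambda^{-\ell_j(\tau)}\qquad(t\ge\tau).\tag{15}$$

In particular $\|e_k\|\le3\varepsilon/2$, so $x$ stays in a compact subset of $\Omega_{2\varepsilon}$. Also, (8) gives $\|u_j\|\le C\Lambda^{\ell_j}$. It remains to bound the levels.

*Phase II: a correct label prevents switching.* Call a level $\ell$ *high* if $\Lambda^\ell>4C(D+\bar\lambda K)$.

**Claim 1.** Suppose that follower $k$ enters a high level $\ell$, labeled $(k,H)$, at time $\tau$. Suppose that throughout $[\tau,\tau')$ the followers in $H$ have levels above $\ell$, and those outside $H\cup\{k\}$ have levels below $\ell$. Then $k$ remains at $\ell$ on $[\tau,\tau']$.

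To prove this, work up to the earlier of $\tau'$ and the next switch of $k$. Put $r=\Lambda^{-\ell}$, and define

$$\hat e_j(t)=e_j^*(t)+\psi(t)y_j(\tau),\qquad j\in H,$$

$$z=\Phi_{k,H}(\hat e_H,x_{\mathcal F\setminus H})-e_k^*-\psi b_k.$$

Then $z(\tau)=0$, because $b_k=y_k(\tau)$. By (15) and the mean value inequality,

$$\|z/\psi-(y_k-b_k)\|\le Cr/\Lambda\le r/8.\tag{16}$$

The derivative of $z$ contains no input of a follower in $H$. From (2), (8), and (14),

$$\lambda\dot z=-\Lambda^{2\ell}(I+\Delta)(y_k-b_k)+f,\qquad\|\Delta\|\le\tfrac1{16}.$$

Here $f$ collects the inputs of the lower followers, the disturbances, the leaders' motion, and the derivatives of the references and of $\psi$. It satisfies

$$\|f\|+\lambda|\dot\psi|\le C\Lambda^{\ell-1}+C(D+\bar\lambda K).$$

If $\|z\|\ge\psi r/2$, then (16) and $\|y_k-b_k\|\le r$ give

$$\frac{z^T}{\|z\|}(I+\Delta)(y_k-b_k)\ge\frac r2-\frac r8-\frac r{16}=\frac{5r}{16}.$$

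At almost all such times, therefore,

$$\lambda\frac{d}{dt}\Big(\|z\|-\frac{\psi r}{2}\Big)\le-\frac5{16}\Lambda^\ell+\frac1{16}\Lambda^\ell+C(D+\bar\lambda K)<0.$$

Hence $\|z\|\le\psi r/2$ throughout. By (16), $\|y_k-b_k\|\le5r/8$, so (9) is never met. This proves Claim 1.

*Phase III: the levels are bounded.* We say that a follower is *below* or *above* an interval of levels if its level is smaller or larger, respectively, than every level in the interval.

**Claim 2.** Let $J$ be an interval of high levels that carries the word $\mathcal W(j,H)$. Suppose that followers $j,\dots,m$ are below $J$ at time $\tau_0$. Suppose also that throughout $[\tau_0,\tau_1)$ the followers in $H$ are above $J$, and those in $\{1,\dots,j-1\}\setminus H$ are below $J$. Then none of the followers $j,\dots,m$ is above $J$ on $[\tau_0,\tau_1]$.

We use downward induction on $j$. By (7), $J$ consists of an interval $J'$, then an interval $J''$, and then a level $\ell$ labeled $(j,H)$. If $j=m$, the first two intervals are empty and all statements below about followers $j+1,\dots,m$ are vacuous. The same argument therefore covers the base case.

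The only level of $J$ that belongs to $j$ is $\ell$. Let $\tau$ be the time at which $j$ enters it, or put $\tau=\tau_1$ if this does not happen by time $\tau_1$.

Before $\tau$, follower $j$ is below $J$. The induction hypothesis for $J'$, which carries $\mathcal W(j+1,H)$, shows that none of $j+1,\dots,m$ is above $J'$ on $[\tau_0,\tau]$. If $\tau=\tau_1$, we are done.

Otherwise, followers $j+1,\dots,m$ are below $J''$ at time $\tau$, and $j$ is above $J''$ from then on. The induction hypothesis for $J''$, which carries $\mathcal W(j+1,H\cup\{j\})$, keeps these followers below $\ell$ on $[\tau,\tau_1]$. Thus, apart from $j$ itself, the followers in $H$ are above $\ell$ and all others are below it throughout $[\tau,\tau_1)$. By Claim 1, follower $j$ remains at $\ell$. This proves Claim 2.

Apply Claim 2 with $j=1$ and $H=\emptyset$ to the first full period of high levels that lies above all the initial levels. No follower ever passes this period. There are therefore finitely many switches, and

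$$\Lambda^{\ell_k(t)}\le\Lambda^{2^{m+1}}\max\Big\{\max_j\Lambda^{\ell_j(t_0)},\ 4C(D+\bar\lambda K)\Big\}.$$

This gives (11). Since the switches do not accumulate and $x$ stays in a compact subset of $\Omega_{2\varepsilon}$, the solution exists on the whole interval. ∎

## Appendix E. Proof of Theorem 4

*(a)* Let a set $Z$ with $|Z|\le d-1$ separate a follower $k\notin Z$ from the leaders. Let $U$ be the set of agents reachable from $k$ without entering $Z$, including $k$. Then $U\subseteq\mathcal F$, and all neighbors of members of $U$ lie in $U\cup Z$.

The $d|U|$ errors $e_U$ depend only on the positions in $U\cup Z$, and their derivative annihilates infinitesimal similarities. If $|U\cup Z|<d$, there are at most two points, and every assignment of velocities to them is an infinitesimal similarity. The derivative is then zero.

Otherwise, the infinitesimal similarities restricted to $U\cup Z$ form a space of dimension $4$ for $d=2$ and $7$ for $d=3$. The rank of the derivative is then at most

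$$2(|U|+1)-4<2|U|\qquad\text{or}\qquad3(|U|+2)-7<3|U|,$$

respectively. In every case these rows are dependent, so the Jacobian in (O1) is singular.

*(b)* Identify $X$ with $\mathbb C^m$. Define

$$\sigma_k(x)=\frac{x_k-x_i}{x_j-x_i}\quad\text{if }N_k=\{i,j\},\qquad\sigma_k=0\quad\text{if }|N_k|<2.$$

These functions are invariant under similarities. By the count in (a), the derivative of $\sigma=(\sigma_1,\dots,\sigma_m)$ is singular at every configuration of distinct points.

A generic $q$ has distinct points, and the rank of this derivative is constant near it. By the constant rank theorem, there is a smooth nonvanishing vector field near $q$ whose flow $\Psi_\tau$ preserves $\sigma$.

Fix a small $\tau_0>0$ with $\Psi_{\tau_0}(q)\ne q$. Choose $\rho>0$ so small that the set $B=\{x:\max_k\|x_k-q_k\|\le\rho\}$ has two properties: the flow is defined on $B$ and keeps all points distinct for $0\le\tau\le\tau_0$, and $\Psi_{\tau_0}(B)\cap B=\emptyset$.

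Suppose that some local controllers achieve the position bound in (3) with bounded inputs. Take a solution $p(t)$, with inputs $u_k(t)$, for leaders at rest at their points of $q$, zero disturbances, and $O_k=I$. It is Lipschitz and lies in $B$ for $t\ge T$. Define

$$\tilde p(t)=p(t)\quad(t\le T),\qquad\tilde p(t)=\Psi_{\min\{t-T,\tau_0\}}(p(t))\quad(t>T).$$

This trajectory is also Lipschitz. Since $\sigma(\tilde p)=\sigma(p)$ after $T$, each follower and its neighbors form similar figures in $p$ and in $\tilde p$. Let $\tilde O_k(t)$ be the rotation relating the two figures, with $\tilde O_k=I$ if $t\le T$ or $N_k$ is empty. It is Lipschitz in time.

With the body frames $\tilde O_k$, the views along $\tilde p$ equal the original views along $p$. The same body-frame commands are therefore valid outputs of the controllers. Hence $\tilde p$ is a closed-loop solution for the bounded disturbances

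$$\delta_k=\dot{\tilde p}_k-\tilde O_ku_k.$$

It lies outside $B$ for $t\ge T+\tau_0$, which contradicts (3). ∎
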